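# Hidden Local Dependencies in Equilibrium: Generic Identification from a Path of Logarithmic Length

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider homogeneous composable Markov processes with $K$ components, state spaces of bounded size, positive intensities and a possibly cyclic local independence graph of bounded degree. A directed path is called a *stem* if every node off the path can reach its first node without using the rest of it. We prove that, for a given graph and almost all intensities, the equilibrium distribution of a stem of length $C\log K$ determines all intensities, up to the unit of time and finitely many alternatives. All other components may be hidden, and no transition is observed. The order $\log K$ is optimal. Suppose in addition that the stem nodes after the first have only observed parents and that the last two do not feed back. Then the graph, the hidden components and the intensities are unique, up to relabelling and the unit of time, among processes that share this observed structure and have no more states or parameters.

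## 1 INTRODUCTION

A local independence graph records which components of a process enter the transition intensities of which others (Schweder, 1970; Didelez, 2006). For homogeneous Markov processes it is the graph of a continuous time Bayesian network (Nodelman et al., 2002). Its edges refer to the passage of time, and Didelez (2006) sets these graphs apart from cyclic models for cross-sectional data. She also illustrates how one unobserved component can distort the observed dependencies.

Often both difficulties occur together: each unit is measured once, in equilibrium, and most of its components are not measured at all. We show that the dynamic structure can nevertheless be identified. Informally, a chain of components stores the past of whatever drives it. A chain of length $L$ has at least $2^L$ joint moments, and these sample that past at exponentially many time scales.

As an example, take a ring of $K$ genes, each switched on and off at rates that depend on its predecessor (Figure 1). Measurement destroys the cell and covers only a short stretch of the ring. We will see that a stretch of order $\log K$ generically determines all $4K$ rates, up to a common factor and finitely many alternatives.

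```
 +--> o --> o --> ... --> o --> [0] --> [1] --> ... --> [L] --+
 |          hidden                      observed              |
 +------------------------------------------------------------+
```

Figure 1: A feedback loop with an observed stem.

When all components are observed, stationarity gives equations that involve only the intensities and observable moments. Dettmer et al. (2016) and Bairey et al. (2020) use such equations to reconstruct spin systems numerically. Identifiability theorems are available for linear systems (Dettling et al., 2023; Recke and Hansen, 2026) and for diffusions on a known acyclic graph (Schwank and Drton, 2026). Garcez Vicente and Salehkaleybar (2026) treat latent variables in the linear case. For hidden Markov jump processes, the classical results assume observed trajectories (Fredkin and Rice, 1986; Kienker, 1989), as does the theory of marginalized local independence graphs (Mogensen and Hansen, 2020). We know of no earlier theorem that identifies an almost entirely hidden finite-state network from its equilibrium.

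Several of our tools are borrowed. Checking a generic rank on a tree follows Recke and Hansen (2026). Our moment recursions are a form of duality for particle systems (Liggett, 1985). Storing a signal in a driven filter goes back to Luenberger (1964), identification from generic samples is treated by Sontag (2002), and the comparison of hidden chains by similarity is as in Kienker (1989).

Section 2 introduces the model and collects properties of processes on trees. Section 3 identifies the intensities on the stem. Section 4 treats the hidden intensities and ends with the main results, Theorems 4.5 and 4.7.

## 2 COMPOSABLE PROCESSES IN EQUILIBRIUM

### 2.1 GENERATORS AND STEMS

Let $V$ be a set of $K\ge2$ components. Component $k$ has states $0,\dots,q_k-1$, where $2\le q_k\le q$, and $\mathcal S$ is the joint state space. Let $G$ be a directed graph on $V$ with in-degrees and out-degrees at most $d$. Cycles, including those of length two, are allowed. We write $\mathrm{cl}(k)=\mathrm{pa}(k)\cup\{k\}$, and $G_A$ for the subgraph induced by $A$.

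**Definition 2.1** *Generators on a graph*
$\mathcal L(G)$ is the vector space of operators
$$(Qf)(y)=\sum_{k\in V}\sum_{a\ne y_k}\alpha_k(y_{\mathrm{cl}(k)},a)\,\{f(y^{k\to a})-f(y)\},$$
where $y^{k\to a}$ is $y$ with coordinate $k$ set to $a$, and the intensities $\alpha_k$ are arbitrary real functions. Its dimension $N(G)$ satisfies $2K\le N(G)\le Kq^{d+2}$. We call $Q$ *positive* if all intensities are positive, and say that $Q$ *moves* $k$ if $\alpha_k\not\equiv0$.

A positive $Q$ generates a composable Markov process. Other elements of $\mathcal L(G)$ serve only as algebraic devices. If $0$ is a simple eigenvalue, as it is for positive $Q$, there is a unique row vector $\pi$ with $\pi Q=0$ and $\pi1=1$. It is a rational function of $Q$. Its marginal on $O\subset V$ is denoted by $\pi_O(Q)$.

Let $F(A)$ be the space of functions of $y_A$. A row vector *vanishes on $A$* if it annihilates $F(A)$. In a matrix product, a function in the last position is a column vector, and elsewhere it acts by multiplication. We put $R(s)=(s-Q)^{-1}$.

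A property is *generic* if it holds outside the zero set of a non-zero polynomial. For a matrix of rational functions, the generic rank is at least the rank at any point. It is also at least the rank of any limit obtained after rescaling rows and columns. Our generic conditions on $Q$ are given by polynomials with rational coefficients. They therefore hold whenever the intensities are algebraically independent over $\mathbb Q$, which is true for almost all $Q$.

**Definition 2.2** *Stem*
A directed path $0\to1\to\dots\to L$ in $G$ is a stem if every node off the path has a directed path to $0$ that avoids $W=\{1,\dots,L\}$.

Every final segment of a directed Hamiltonian path is a stem. Thus long stems exist in rings, in grids with edges in both directions, and in almost all large $d$-regular digraphs with $d\ge3$ (Cooper et al., 1994).

Fix a stem, and put $U=V\setminus W$ and $V_l=U\cup\{1,\dots,l\}$. An *in-tree* is an acyclic graph in which every node except one, the sink, has exactly one child. The graph $G$ has a spanning in-tree $\mathcal T$ in which each $l\in W$ has the single parent $l-1$. Its restriction $\mathcal T_l$ to $V_l$ is an in-tree with sink $l$.

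**Definition 2.3** *Invisible perturbation*
Let $Q$ and $Z$ be operators on $F(V_l)$, and let $\mu$ be a simple eigenvalue of $Q$ with left eigenvector $\psi_\mu$. Then $Z$ is invisible at $\mu$ if there is a row vector $\eta$, called a *witness*, that vanishes on $\{0,\dots,l\}$ and satisfies
$$\eta(\mu-Q)=\psi_\mu Z. \tag{1}$$

Differentiating $\pi Q=0$ shows that, for $O=\{0,\dots,L\}$, the kernel of the derivative of $\pi_O$ consists of the perturbations invisible at $0$.

### 2.2 PROCESSES ON TREES

We also call elements $B\in\mathcal S$ *words*. The support of $B$ is its set of non-zero coordinates. The word with the single non-zero entry $a$ at $k$ is $\langle k,a\rangle$, and $\langle k\rangle=\langle k,1\rangle$. The word $B-k$ has its $k$-th entry set to zero, and $\vee$ is the coordinatewise maximum.

The functions $x_B(y)=I\{y\ge B\}$ form a basis, with $x_Ax_B=x_{A\vee B}$. An element $Q$ of $\mathcal L(G)$ is specified by choosing the functions $Qx_{\langle k,a\rangle}\in F(\mathrm{cl}(k))$ freely, and then
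$$Qx_B=\sum_{k\in\operatorname{supp}B}x_{B-k}\,Qx_{\langle k,B_k\rangle}. \tag{2}$$

On an in-tree we will use the family
$$Qx_{\langle k,a\rangle}=-\lambda_{k,a}x_{\langle k,a\rangle}+\varepsilon\prod_{j\in\mathrm{pa}(k)}x_{\langle j\rangle}, \tag{3}$$
with parents taken in the tree and all $\lambda_{k,a}>0$. Put $\lambda(B)=\sum_{k\in\operatorname{supp}B}\lambda_{k,B_k}$. Let $B^{(k)}$ be the maximum of $B-k$ and the words $\langle j\rangle$, $j\in\mathrm{pa}(k)$. By (2), $Q$ is triangular with eigenvalues $-\lambda(B)$, and
$$\lambda(B)\,\pi x_B=\varepsilon\sum_{k\in\operatorname{supp}B}\pi x_{B^{(k)}}.$$
Induction gives
$$\pi x_B=\varepsilon^{|\mathrm{An}(\operatorname{supp}B)|}\{c(B)+O(\varepsilon)\}, \tag{4}$$
where $\mathrm{An}(A)$ consists of $A$ and its ancestors. Here $c(0)=1$ and $\lambda(B)c(B)=\sum_k c(B^{(k)})$, the sum being over those $k\in\operatorname{supp}B$ that have no proper descendant in $\operatorname{supp}B$. In particular $c(B)>0$.

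**Lemma 2.4** *Generic properties*
Let $H$ be a graph containing a spanning in-tree with sink $e$. For generic $Q\in\mathcal L(H)$:

(i) all eigenvalues are simple;

(ii) no left eigenvector vanishes on $\{e\}$; equivalently, the vectors $R(s)g$ with $g\in F(e)$ span the whole space;

(iii) for generic $b\in F(e)$, the residue of $\pi bR(s)$ at each eigenvalue $\mu$ is a non-zero multiple of $\psi_\mu$;

(iv) for each node $k$ and states $a\ne a'$, the product of the intensities of $a\to a'$ and $a'\to a$ is an injective function of $y_{\mathrm{pa}(k)}$.

**Proof:** The products in (iv) are distinct monomials in the intensities. Property (i) is the non-vanishing of a discriminant. Given (i), properties (ii) and (iii) are rank conditions on the vectors $Q^jg$ and $\pi bQ^j$. It therefore suffices to find an example of each on the tree.

For (i), take $\varepsilon=0$ and generic $\lambda$ in (3). For (iii), take $b=x_{\langle e\rangle}$ and let $\varepsilon\to0$. By (4), the rescaled functional $f\mapsto\pi(bf)$ converges to one with value $c(B\vee\langle e\rangle)>0$ at $x_B$. The operator $Q$ converges to one that is diagonal in this basis and has distinct eigenvalues. A Vandermonde determinant gives the rank.

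We prove (ii) by induction on the tree, the case of one node being trivial. Let $Q$ satisfy (i) and (ii), and add a source $v$ with child $u$. Choose a generator $Q_v$ on $v$ with simple eigenvalues $\omega_j$ and left eigenvectors $\chi_j$, and choose $\phi\in F(v)$ with all $\chi_j\phi\neq0$.

Choose also an operator $Y$ that moves only $u$, with intensities depending only on $y_u$, such that all $\psi_\mu Y\ne0$. A generic $Y$ will do. Indeed, if $Y$ consists of the single transition $a\to a'$ at unit rate, then $\psi_\mu Y=-\psi_\mu$ on $\{y_u=a\}$.

Consider $Q+\kappa Q_v+\varepsilon\phi Y$ for generic $\kappa$. At $\varepsilon=0$ its eigenvalues $\mu+\kappa\omega_j$ are simple, with left eigenvectors $\psi_\mu\otimes\chi_j$. Those with $\omega_j=0$ do not vanish on $\{e\}$. For $\omega_j\ne0$, apply the eigenvalue equation to functions not involving $y_v$. It shows that the marginal of the perturbed eigenvector on the old nodes is
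$$\varepsilon\,(\chi_j\phi)\,\psi_\mu YR(\mu+\kappa\omega_j)+O(\varepsilon^2).$$
By (ii) for $Q$, this does not vanish on $\{e\}$ for generic $\kappa$ and small $\varepsilon\ne0$. $\square$

## 3 INTENSITIES ON THE STEM

We first show that the stationarity equations for functions on $W$ determine the intensities on $W$. The proof compares the polynomial degree of a solution with the exponentially many poles of the equations.

**Proposition 3.1** *Uniqueness on the stem*
There is $L_0(d,q)$ such that for $L\ge L_0$ the following holds for generic $Q\in\mathcal L(\mathcal T)$, and also for generic $Q\in\mathcal L(G)$. If $Z\in\mathcal L(G)$ and $\pi Zf=0$ for all $f\in F(W)$, then $Z-cQ$ moves no node of $W$ for some scalar $c$.

**Proof:** Put $k=\lfloor L/(d+1)^2\rfloor$. Call $J\subset W$ a test set if it has $k$ elements whose closures in $G$ are pairwise disjoint. A closure meets at most $(d+1)^2$ closures. Hence any two nodes of $W$ with disjoint closures lie in a test set. Also, for any two nodes of $W$ there is a third whose closure is disjoint from both of theirs.

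It is thus enough to show, for each test set $J$, that the equations for $f\in F(J)$ generically have at most a one-dimensional space of solutions in the intensities on $J$. The intensities of $Q$ are a solution, and the scalars for overlapping test sets agree. We check the rank in the family (3) on $\mathcal T$.

*The limiting equations.* The *height* of a word is the largest element of $W$ in its support. For $B$ of height $t$ and $1\le l\le t$, let $B[l]$ be the maximum of $\langle l\rangle$ and the restriction of $B$ to $V_l$. The exponent in (4) is $|U|+t$, and the recursion for $c$ gives
$$c(B)=c(B_U\vee\langle0\rangle)\,\gamma(B),\qquad \gamma(B)=\prod_{l=1}^t\frac1{\lambda(B[l])}. \tag{5}$$

Write $Zx_{\langle i,a\rangle}=\sum_Au_{i,a,A}\,x_A$ for $i\in J$, where $A$ ranges over words supported in $\mathrm{cl}(i)$. There are $n\le kq^{d+2}$ unknowns. By (2), each word $C$ supported in $J$ gives the equation
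$$\sum_{i\in\operatorname{supp}C}\ \sum_A u_{i,C_i,A}\ \pi x_{(C-i)\vee A}=0. \tag{6}$$

Let $j_1<j_2<j_3$ be the last three elements of $J$, and call the others *free*. Keep only the rows with $C_{j_1}\ne0$ and $(C_{j_2},C_{j_3})\ne(0,0)$. The triple of these entries is the *pattern* of $C$. The heights of $C$ and $(C-i)\vee A$ depend only on the pattern and the column.

Divide each row of height $t$ by $\varepsilon^{|U|+t}$. Divide each column by the lowest power of $\varepsilon$ remaining in it, and by $c(A_U\vee\langle0\rangle)$. As $\varepsilon\to0$, each entry tends to $\gamma((C-i)\vee A)$ or to zero. Each column $(i,a,A)$ is *present* in at least one pattern, meaning that it has the former limit in all rows of that pattern with $C_i=a$.

After clearing denominators, the entries of the limiting matrix have degree at most $nL$ in $\lambda$. By Cramer's rule, its kernel over $\mathbb R(\lambda)$ has a basis of polynomial vectors of degree at most $n^2L$. Choose $L_0$ so that $2^{k-5}>n^2L$ whenever $L\ge L_0$, and let $u$ be such a vector.

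Fix a pattern, and let $t'<t$ be the last two elements of $\operatorname{supp}C$. Disjointness of the closures gives $t'<t-1$. We classify the terms present in this pattern as follows:

- *diagonal*, if $A=\langle i,C_i\rangle$;
- *trailing*, if $i=t$ and either $A=0$ or $A=\langle l\rangle$ with $t'<l<t$;
- *ordinary*, otherwise.

The word $B=(C-i)\vee A$ has the form $C[l]$ exactly for the diagonal and trailing terms. Indeed, if $i\neq t$ then $B=C[l]$ forces $l=t$, and if $i=t$ it forces $l\ge t'$.

*Ordinary terms vanish.* Otherwise choose one with non-zero coefficient whose word $B$ has the greatest height, and take any row of the pattern that contains it. We claim that the linear form $\lambda(B)$ occurs in the denominator of no other non-zero term of that row.

The denominators of diagonal and trailing terms involve only the words $C[l]$. Another ordinary term with this factor would, by maximality, have the same word $B$. But $B$ differs from $C$, and does so only within $\mathrm{cl}(i)$, so $B$ determines $i$ and $A$. This proves the claim.

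Hence $\lambda(B)$ divides the chosen coefficient. Varying the free entries of $C$ gives at least $2^{k-4}$ non-proportional linear divisors, contradicting the degree bound.

*The remaining terms.* Let $u(C)$ be the sum of the diagonal coefficients in row $C$. For $t'\le l<t$, let $u_l$ be the coefficient of the trailing term with word $C[l]$, or zero if that term is not present. With $z=\lambda(C-t)$, equations (5) and (6) give
$$u(C)=-(z+\lambda_{t,C_t})\sum_{l=t'}^{t-1}u_l\prod_{l<j<t}(z+\lambda_{j,1}).$$
The right side is a polynomial in $z$ of degree at most $L$, with coefficients that depend on $C$ only through the pattern. The left side is additive in the free entries of $C$. So the mixed second difference of this polynomial, with steps $\lambda_{i,1}$ and $\lambda_{i',1}$ for two free nodes, vanishes at $2^{k-5}>L$ distinct values of $z$. The polynomial therefore has degree at most one.

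It follows that $u_l=0$ for $l<t-1$, and that $u(C)=-c\lambda(C)$ with $c=u_{t-1}$. Changing one free entry shows that $c$ is the same for all patterns. Comparing rows that differ in one entry shows that $u_{i,a,\langle i,a\rangle}=-c\lambda_{i,a}$ for $i\ne j_1$, and the case $i=j_1$ follows. Every column is present in some pattern, so $u$ is $c$ times a fixed vector. $\square$

## 4 HIDDEN INTENSITIES

Let $\mathcal Z_l$ be the space of operators in $\mathcal L(G_{V_l})$, now with complex intensities allowed, that move only nodes of $U$. Their intensities may depend on the stem, so they include all feedback from the stem into $U$.

### 4.1 THE STEM AS A MEMORY

**Lemma 4.1** *Sampling at subset sums*
Let $\mathcal R$ be a space of rational functions of dimension $n\le2^\nu$. For generic $s_0,\kappa_1,\dots,\kappa_\nu$, no non-zero member of $\mathcal R$ vanishes at all points $s_0+\sum_{i\in I}\kappa_i$, $I\subset\{1,\dots,\nu\}$.

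**Proof:** For $\kappa_i=2^{i-1}\tau$ these points include $s_0,s_0+\tau,\dots,s_0+(n-1)\tau$. The determinant of the values of a basis at these points, divided by $\tau^{n(n-1)/2}$, tends to the Wronskian at $s_0$ as $\tau\to0$. The Wronskian of linearly independent rational functions is not identically zero. $\square$

Put $\nu=\lceil\log_2(2N(G)+1)\rceil$ and $m_0=2^{d+3}(\nu+d)$. The next result says that $m_0$ further stem nodes give access to the derivative of $\psi_\mu bR(s)g$ for all $s$ at once.

**Proposition 4.2** *Extension along the stem*
Let $Q\in\mathcal L(\mathcal T_l)$ satisfy Lemma 2.4(i) and (ii), let $b\in F(l)$ be real, and let $\mathcal M$ be a set of eigenvalues of $Q$. For $Z\in\mathcal Z_l$ and row vectors $\eta_\mu$, consider the identities
$$\eta_\mu bR(s)g+\psi_\mu bR(s)ZR(s)g=0 \tag{7}$$
for all $s$, all $\mu\in\mathcal M$ and all $g\in F(\{0,\dots,l\})$. Assume that (7) forces $Z=0$ in each of two cases:

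(a) all $\eta_\mu$ are zero;

(b) each $\eta_\mu$ is a witness for $Z$ at $\mu$.

If $m\ge m_0$ and $l+m\le L$, then $Q$ has an extension $\tilde Q\in\mathcal L(\mathcal T_{l+m})$ for which the members of $\mathcal M$ are simple eigenvalues and no non-zero $Z\in\mathcal Z_{l+m}$ is invisible at all of them. This remains true near $\tilde Q$, with the perturbed eigenvalues.

**Proof:** Renumber the new nodes $1,\dots,m$. Put $z_0=b$, $z_i=I\{y_i\ne0\}$, and $z_{i,a}=(q_i-1)I\{y_i=a\}$ for $a\ge1$. Extend $Q$ by
$$\tilde Qz_{i,a}=-\lambda_iz_{i,a}+\varepsilon z_{i-1}. \tag{8}$$
For a configuration $C$ of the new nodes let $z_C=\prod_{i\in\operatorname{supp}C}z_{i,C_i}$ and $\lambda(C)=\sum_{i\in\operatorname{supp}C}\lambda_i$. In the basis $z_C$ the operator $\tilde Q$ is block triangular, with diagonal blocks $Q-\lambda(C)$. For generic $\lambda$, each $\mu\in\mathcal M$ is therefore simple and has a left eigenvector $\tilde\psi_\mu$ with marginal $\psi_\mu$.

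Write $Z\in\mathcal Z_{l+m}$ as $\sum_jP_jZ_j$. Here $Z_j$ runs through the basis of $\mathcal Z_l$ given by the individual intensities, and $P_j$ is a function of at most $d$ new coordinates. Put $Z(C)=\sum_jP_j(C)Z_j$.

By triangularity, a solution $\tilde\eta_\mu$ of (1) for $\tilde Q$ is determined linearly by $Z$ and by its marginal $\eta_\mu$ on $V_l$. Invisibility at all $\mu\in\mathcal M$ is thus a linear system in $Z$ and the $\eta_\mu$. We show that a limit of this system has only the zero solution. Since injectivity is an open condition, this proves both assertions.

*First limit.* Let $\varepsilon\to0$. The equations for $C=0$ then say that $\eta_\mu$ is a witness for $Z(0)$. For $C\ne0$ let $D=\operatorname{supp}C$ and $t=\max D$, and put
$$R_i(D)=R\Big(\mu+\lambda_i+\sum_{j\in D,\,j<i}\lambda_j\Big).$$
In the triangular recursion, only the term that replaces $z_{t,C_t}$ by $z_{t-1}$ lowers $t$. The other terms arising from $\varepsilon z_{i-1}$ contribute at higher order. Hence
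$$\varepsilon^{-t}\tilde\psi_\mu(z_Cg)\to\psi_\mu bR_1(D)\cdots R_t(D)g .$$

The product $P_jz_C$ equals $P_j(C)z_C$ plus a combination of functions $z_{C'}$ whose supports strictly contain $D$ and have at most $d$ additional elements. The same recursion for (1) therefore shows that $\varepsilon^{-t}\tilde\eta_\mu(z_Cg)$ tends to
$$\eta_\mu bR_1(D)\cdots R_t(D)g+\psi_\mu bR_1(D)\cdots R_t(D)\,Z(C)\,R_t(D)g \tag{9}$$
plus a sum of terms
$$\psi_\mu bR_1(D')\cdots R_i(D')\,Z'\,R_i(D)\cdots R_t(D)g. \tag{10}$$
In (10) we have $i\le t$ and $(i,D')\ne(t,D)$. The set $D'\subset\{1,\dots,i\}$ arises from $(D\cap\{1,\dots,i\})\cup\{i\}$ by adding at most $d$ elements. The operator $Z'$ is linear in $Z$ and does not depend on $\lambda$.

*Second limit.* Call the last $d+1$ new nodes *ends* and the others the *body*. Let $k=\nu+d$. Give each body node the weight $n_i=1$, and give the ends the weights $-k,-2k,\dots,-2^dk$. Put $\lambda_i=n_i/h+\kappa_i$. Call $C\neq0$ *balanced* if the weights on its support sum to zero. For the second limit we keep only $C=0$ and the balanced $C$.

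For balanced $C$, consider the coefficient of $1/h$ in the argument of a factor $R_j(D')$ in (9) or (10), including the case $D'=D$. It is positive if $j$ is in the body. If $j$ is an end, it is an integer in $[0,d]$, counting the added body nodes, plus $k$ times a difference of two binary numbers. These numbers encode the ends in $D$ and the ends in $(D'\cap\{1,\dots,j\})\cup\{j\}$. As $k>d$, the coefficient vanishes only when $j=t$ and $D'=D$.

Every factor other than $R_t(D)$ is thus a non-zero scalar multiple of $h$, up to $O(h^2)$. Both terms in (9) carry the same scalar factor of order $h^{t-1}$, whereas (10) is $O(h^t)$. Letting $h\to0$, we obtain
$$\eta_\mu bR(s)g+\sum_jP_j(C)\,\psi_\mu bR(s)Z_jR(s)g=0\quad\text{at }s=\mu+\sum_{i\in D}\kappa_i. \tag{11}$$

Since $\eta_\mu$ is a witness, it lies in a fixed space of dimension at most $N(G)+1$. For each $\mu$ and $g$, the functions of $s$ in (11) therefore lie in a fixed space of dimension at most $2^\nu$.

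*Solving (11).* Split the body into $\nu+d$ groups of $2d$ nodes and one remaining group, the filler. By the choice of $m_0$, the filler has at least $2^{d+1}k+2d$ nodes. Let $\kappa$ be zero on the filler, constant on each other group, and otherwise generic.

Fix a non-zero configuration of the ends. We claim that no $P_j$ then depends on the body. Otherwise expand the $P_j$ in the products $z_A$ over body nodes. Choose $j_0$ and a term $z_A$ of $P_{j_0}$ with $r=|\operatorname{supp}A|$ maximal over all $j$, so that $1\le r\le d$.

Assign to the nodes $i\in\operatorname{supp}A$ distinct partners $i'$, each in the same group as $i$ and none a variable of $P_{j_0}$. Take the alternating sum of (11) over the $2^r$ choices
$$(C_i,C_{i'})\in\{(A_i,0),(0,1)\},\qquad i\in\operatorname{supp}A.$$
These choices change neither the balance nor $s$. The result is
$$\sum_jc_j\,\psi_\mu bR(s)Z_jR(s)g=0. \tag{12}$$
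A product $z_{A'}$ contributes to $c_j$ only if its support meets all $r$ pairs. By maximality it then contains no other node. Hence the $c_j$ do not depend on the other body entries, and $c_{j_0}\ne0$.

At least $\nu$ groups other than the filler contain none of the pairs. In $\nu$ of them, set one node to zero or one freely, and restore the balance with filler nodes. This gives (12) at all the sample points of Lemma 4.1. The base point is generic because it includes the $\kappa_i$ of an end. So (12) holds for all $s$, contradicting (a). The claim follows.

The same sampling now shows that (11) holds for all $s$, for each non-zero configuration of the ends. By (a), $P_j$ takes the same value at all these configurations. It involves at most $d$ of the $d+1$ ends, so it is constant. Thus $Z=Z(0)$ and (7) holds, and (b) gives $Z=0$. Finally, $\eta_\mu$ is then a multiple of $\psi_\mu$ that vanishes on $\{l\}$, so $\eta_\mu=0$. $\square$

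### 4.2 PROPERTIES OF INVISIBLE PERTURBATIONS

A change of basis in the hidden states would leave all observations unchanged. The next lemma shows that composability rules out such changes.

**Lemma 4.3** *No hidden change of basis*
Let $Q\in\mathcal L(\mathcal T_0)$ satisfy Lemma 2.4(iv). Suppose that $X$ commutes with multiplication by $F(0)$, that $X1=0$, and that $Z=QX-XQ$ lies in $\mathcal Z_0$. Then $X=0$.

**Proof:** Suppose $X$ commutes with multiplication by $F(A)$. Then it is block diagonal, with one block $X_a$ for each configuration $a$ of $A$. Let $a$ and $a'$ differ only at $k\in A$. Two components never jump together, so the blocks $Q_{aa'}$, $Q_{a'a}$, $Z_{aa'}$ and $Z_{a'a}$ are diagonal matrices. With $\Delta=Q_{aa'}Q_{a'a}$ we find
$$\Delta X_a-X_a\Delta=Q_{aa'}Z_{a'a}+Z_{aa'}Q_{a'a}.$$
The right side is diagonal and the left side has zero diagonal, so both vanish.

By (iv), $\Delta$ is multiplication by an injective function of the tree parents of $k$ outside $A$. Hence $X$ commutes with multiplication by $F(A\cup\mathrm{pa}(k))$. Starting from $A=\{0\}$ we reach $A=U$. Thus $X$ is diagonal, and $X1=0$ gives $X=0$. $\square$

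**Proposition 4.4** *Hidden perturbations are visible*
If $L\ge2m_0$, there is a non-empty open set of $Q\in\mathcal L(\mathcal T)$ for which $0$ is a simple eigenvalue and no non-zero $Z\in\mathcal Z_L$ is invisible at $0$.

**Proof:** We apply Proposition 4.2 twice.

First take $l=0$, a generic $Q\in\mathcal L(\mathcal T_0)$, an injective $b\in F(0)$ without zeros, and the whole spectrum as $\mathcal M$. The $\psi_\mu$ form a basis. In case (a), equation (7) gives $ZR(s)g=0$, so $Z=0$ by Lemma 2.4(ii).

In case (b), define $X$ by $\psi_\mu X=\eta_\mu$. Then $Z=QX-XQ$, and $Xg=0$ for $g\in F(0)$. Since $R(s)ZR(s)=R(s)X-XR(s)$, equation (7) becomes
$$XbR(s)g-bXR(s)g=0.$$
By Lemma 2.4(ii), $X$ commutes with multiplication by $b$, and hence by $F(0)$. Lemma 4.3 gives $Z=0$.

Proposition 4.2 now yields a non-empty open subset of $\mathcal L(\mathcal T_{m_0})$ on which no non-zero $Z\in\mathcal Z_{m_0}$ is invisible at all simple eigenvalues.

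For the second application take $l=m_0$, a generic $Q$ in this subset, a generic $b\in F(m_0)$, and $\mathcal M=\{0\}$. Suppose that (7) holds, with any $\eta_0$. The row vector
$$\zeta(s)=\eta_0bR(s)+\pi bR(s)ZR(s)$$
vanishes on $\{0,\dots,m_0\}$, and $\zeta(s)(s-Q)-\pi bR(s)Z$ does not depend on $s$.

At an eigenvalue $\mu$, write the principal part of $\zeta$ as $\zeta_2(s-\mu)^{-2}+\zeta_1(s-\mu)^{-1}$. By Lemma 2.4(iii),
$$\zeta_2(\mu-Q)=0,\qquad \zeta_2+\zeta_1(\mu-Q)=a_\mu\psi_\mu Z,\qquad a_\mu\ne0.$$
Lemma 2.4(ii) gives $\zeta_2=0$, so $\zeta_1/a_\mu$ is a witness for $Z$ at $\mu$. This holds for every $\mu$, and therefore $Z=0$. Both (a) and (b) follow, and Proposition 4.2 applies with $m=L-m_0$. $\square$

### 4.3 IDENTIFICATION

Choose $C=C(d,q)$ such that $C\log K\ge\max(L_0,2m_0)+2$ for all $K\ge2$ and all graphs under consideration. This is possible because $N(G)\le Kq^{d+2}$.

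**Theorem 4.5** *Finite identification from a stem*
Let $G$ have $K$ nodes, in-degrees and out-degrees at most $d$, and at most $q$ states per node. Let $O=\{0,\dots,L\}$ be a stem with $L\ge C\log K$. Then the derivative of $\pi_O$ on $\mathcal L(G)$ has generic rank $N(G)-1$. For almost every positive $Q\in\mathcal L(G)$ there are, up to scalar multiples, only finitely many positive $Q'\in\mathcal L(G)$ with $\pi_O(Q')=\pi_O(Q)$.

No set of fewer than $\log_q(2K)$ components has this property.

**Proof:** Take $Q$ in the open set of Proposition 4.4 that also satisfies Proposition 3.1. Let $Z\in\mathcal L(G)$ be invisible at $0$, with witness $\eta$. For $f\in F(W)$ we have $Qf\in F(O)$, because $Q\in\mathcal L(\mathcal T)$. Hence $\pi Zf=-\eta Qf=0$.

By Proposition 3.1, $Z-cQ\in\mathcal Z_L$ for some $c$. This operator has the same witness, so it is zero. The kernel of the derivative at $Q$ is therefore spanned by $Q$. Since $\pi_O$ is invariant under scaling, its generic rank is $N(G)-1$.

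Now let $Q\in\mathcal L(G)$ be positive with algebraically independent intensities, and let $\pi_O(Q')=\pi_O(Q)$. Scale $Q'$ so that one chosen intensity has the same value $a$ in both. By the Jacobian criterion,
$$\operatorname{trdeg}_{\mathbb Q}\mathbb Q(\pi_O(Q),a)=N(G). \tag{13}$$
This field is contained in the one generated by the $N(G)$ intensities of $Q'$. These are therefore algebraically independent, and the derivative has rank $N(G)-1$ at $Q'$ too. So every normalized solution is isolated. A semialgebraic set of isolated points is finite.

If $q^{|O|}<2K$, the rank is less than $N(G)-1$ everywhere. The fibre through a generic point then has dimension at least two. $\square$

**Corollary 4.6** *Every edge leaves a trace*
In the setting of Theorem 4.5, for almost every positive $Q$, the distribution $\pi_O(Q)$ arises from no positive generator on any graph $G'$ with $N(G')<N(G)$, whatever its hidden components. In particular it is incompatible with deleting any edge of $G$, even an edge between two hidden components.

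**Proof:** For algebraically independent intensities, the entries of $\pi_O(Q)$ have transcendence degree $N(G)-1$. A distribution arising from $G'$ has transcendence degree at most $N(G')-1$. $\square$

If the end of the stem does not feed back, the finitely many alternatives reduce to relabellings, and the hidden graph need not be known.

**Theorem 4.7** *Global identification*
Let $G$ and its stem be as in Theorem 4.5. Let $O$ now consist of $W$ and all parents of nodes in $W$. Assume that no edge leaves the set $\{L-1,L\}$. For almost every positive $Q\in\mathcal L(G)$ the following holds.

Let $G'$ be a directed graph on any finite set of finite-state components containing $O$, such that

(i) the nodes of $W$ have the same parents as in $G$, and no edge leaves $\{L-1,L\}$;

(ii) $N(G')\le N(G)$, and the joint state space has at most $|\mathcal S|$ elements.

If $Q'\in\mathcal L(G')$ is positive and $\pi_O(Q')=\pi_O(Q)$, then $G'=G$ and $Q'=cQ$ for some $c>0$, after relabelling the hidden components and their states.

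**Proof:** Let the intensities of $Q$ be algebraically independent. For $f\in F(W)$ we have $Q'f\in F(O)$, so $\pi(Q'f)=0$. By Proposition 3.1 we may scale $Q'$ so that its intensities on $W$ are those of $Q$.

Let $\beta$ be the common vector of intensities of the last two stem nodes. Deleting these nodes leaves generators $Q_0$ and $Q_0'$. The remaining stem is long enough for the proof of Theorem 4.5, so (13) applies to $Q_0$, with $a$ an intensity of node $1$.

By (ii), $Q_0'$ has no more intensities than $Q_0$. It follows that its intensities are algebraically independent, and that they are algebraic over those of $Q_0$. Thus $\beta$ is algebraically independent over the intensities of $Q_0$ and $Q_0'$ together. The equality of the observed distributions is therefore an identity of rational functions of $\beta$.

We may now specialize $\beta$ as in (8), with $\varepsilon=1$, rates $\lambda_1,\lambda_2$ and a generic $b\in F(L-2)$. Let $R$ and $\pi$ refer to $Q_0$, and let $g\in F(O\setminus\{L-1,L\})$. The stationarity equations give the observed moments
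$$E(z_1g)=\pi bR(\lambda_1)g, \tag{14}$$
$$E(z_1z_2g)=\pi bR(\lambda_1)R(\lambda_2)bR(\lambda_1+\lambda_2)g+\pi bR(\lambda_1)R(\lambda_1+\lambda_2)g. \tag{15}$$
The same formulas hold for $Q'_0$.

By Lemma 2.4(ii) and (iii), the right side of (14) is a controllable and observable realization of its left side. Such a realization has minimal dimension, and any other realization of that dimension is similar to it (Kalman, 1963). By (ii) there is hence an invertible matrix $S$ with
$$Q_0'=S^{-1}Q_0S,\qquad \pi'\operatorname{diag}(b)=\pi\operatorname{diag}(b)S,\qquad Sg=g$$
for all observed $g$.

Put $\Delta=S\operatorname{diag}(b)S^{-1}-\operatorname{diag}(b)$. Equation (15) gives
$$\pi bR(\lambda_1)R(\lambda_2)\,\Delta\,R(\lambda_1+\lambda_2)g=0.$$
The residue at $\lambda_1=\mu$, for generic $\lambda_2$, shows that $\psi_\mu\Delta R(\mu+\lambda_2)g=0$. By Lemma 2.4, $\Delta=0$. As $b$ is injective, conjugation by $S$ matches the multiplication algebras $F(L-2)$ of the two processes.

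Suppose it matches $F(A')$ with $F(A)$. Let $I_a$ be the minimal idempotents of $F(A)$, that is, the indicators of its configurations. For $a\ne a'$, the operator $I_aQ_0I_{a'}Q_0I_a$ is zero unless $a$ and $a'$ differ at exactly one node. In that case it is multiplication by $I_a$ times a product from Lemma 2.4(iv). These operators and $F(A)$ therefore generate $F(A\cup\mathrm{pa}(A))$.

The same is true of $Q_0'$, whose algebraically independent intensities also satisfy (iv). So the enlarged algebras are matched as well. Iterating, we reach all diagonal matrices for $Q_0$, and by dimension also for $Q_0'$. Hence $S$ has one non-zero entry in each row and column. Since $S1=1$, it is a permutation matrix, and it preserves the observed coordinates.

The transition graph of a positive generator is a Cartesian product of complete graphs, one for each component. Every isomorphism between two such products consists of a permutation of the factors and bijections between matched factors (Hammack et al., 2011, Chapter 6). Thus $S$ relabels hidden components and their states. Algebraically independent intensities depend on every parent, so the graphs correspond. $\square$

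We return to the ring in Figure 1. Any stretch of it is a stem. By Theorem 4.5, a stretch of length $C\log K$ determines almost every vector of $4K$ rates, up to scale and finitely many alternatives.

Now attach a chain of two reporter genes to the last observed gene and measure these too. The ring stays closed, and Theorem 4.7 applies to the lengthened stem. Among the models it admits, the cross-section determines the number of hidden genes, their arrangement in a ring, and all rates up to one factor.

## 5 DISCUSSION

Separation criteria describe which local independencies survive marginalization. For homogeneous finite-state processes, the marginal distribution generically contains much more. Under the assumptions of Theorem 4.7, a cross-section of $O(\log K)$ components determines the graph, and with it every $\delta$-separation. It also determines the generator up to scale, and hence the equilibrium obtained by holding any observed components fixed.

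Three limitations remain. When the last stem nodes feed back, we have proved only that the alternatives on a given graph are finite in number, not that they are relabellings. A long stem is a sufficient condition, and some strongly connected graphs, such as complete binary trees with edges in both directions, have none. Finally, our results concern exact distributions. The proofs use high-order moments and give no bound on the sample size, which may be very large.

**References**

Bairey, E., Guo, C., Poletti, D., Lindner, N.H. & Arad, I. (2020). Learning the dynamics of open quantum systems from their steady states. *New J. Phys.* **22**, 032001.

Cooper, C., Frieze, A. & Molloy, M. (1994). Hamilton cycles in random regular digraphs. *Combin. Probab. Comput.* **3**, 39-49.

Dettling, P., Homs, R., Améndola, C., Drton, M. & Hansen, N.R. (2023). Identifiability in continuous Lyapunov models. *SIAM J. Matrix Anal. Appl.* **44**, 1799-821.

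Dettmer, S.L., Nguyen, H.C. & Berg, J. (2016). Network inference in the non-equilibrium steady state. *Phys. Rev. E* **94**, 052116.

Didelez, V. (2006). Asymmetric separation for local independence graphs. *Proceedings of the 22nd Conference on Uncertainty in Artificial Intelligence.*

Fredkin, D.R. & Rice, J.A. (1986). On aggregated Markov processes. *J. Appl. Prob.* **23**, 208-14.

Garcez Vicente, A.L. & Salehkaleybar, S. (2026). Identifiability from stationary covariance in linear SDEs with reciprocal interactions and latent variables. arXiv:2610.31310.

Hammack, R., Imrich, W. & Klavžar, S. (2011). *Handbook of product graphs*, 2nd ed. CRC Press, Boca Raton.

Kalman, R.E. (1963). Mathematical description of linear dynamical systems. *SIAM J. Control* **1**, 152-92.

Kienker, P. (1989). Equivalence of aggregated Markov models of ion-channel gating. *Proc. R. Soc. Lond. B* **236**, 269-309.

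Liggett, T.M. (1985). *Interacting particle systems.* Springer, New York.

Luenberger, D.G. (1964). Observing the state of a linear system. *IEEE Trans. Military Electronics* **8**, 74-80.

Mogensen, S.W. & Hansen, N.R. (2020). Markov equivalence of marginalized local independence graphs. *Ann. Statist.* **48**, 539-59.

Nodelman, U., Shelton, C.R. & Koller, D. (2002). Continuous time Bayesian networks. *Proceedings of the 18th Conference on Uncertainty in Artificial Intelligence*, 378-87.

Recke, C.O. & Hansen, N.R. (2026). Identifiability and estimation in continuous Lyapunov models. arXiv:2603.17142.

Schwank, R. & Drton, M. (2026). Non-parametric recovery of causal diffusion mechanisms from steady-state observations. arXiv:2606.30467.

Schweder, T. (1970). Composable Markov processes. *J. Appl. Prob.* **7**, 400-10.

Sontag, E.D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* **12**, 553-83.
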